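# Provable Memorization Capacity of Softmax Transformers Beyond the Hardmax Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can memorize $N$ sequence-to-sequence examples of length $n$ and token dimension $d$ with $\tilde O(d+\sqrt{nN})$ parameters. With hardmax attention, $\Omega(\sqrt{nN/\log(nN)})$ parameters are necessary. We show that softmax Transformers go below this lower bound. For $C$ classes,
$$O\Big(d+\frac{\log\log n}{\log n}\sqrt{nN\log C}\Big)$$
parameters suffice whenever the other problem parameters are at most $2^{n^{1/10}}$. The construction has constant width and uses real weights of unrestricted size. Its main component is a decoder, derived from Riemann's theta relation, that reads almost $\log^2 n$ stored bits per layer.

## 1 Introduction

Transformers (Vaswani et al., 2017) are the dominant model for sequence data. A basic measure of their expressive power is the number of parameters they need to fit arbitrary labels. Kim et al. (2023) proved that $\tilde O(d+n+\sqrt{nN})$ parameters suffice to label every token of $N$ sequences. Kajitsuka & Sato (2025) removed the additive $n$. They also proved a nearly matching lower bound for the variant in which softmax is replaced by hardmax.

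Hardmax is a common stand-in for softmax in theoretical work, so one might expect that lower bound to carry over. In this paper we prove that it does not. The table compares the bounds for binary labels and constant $d$, with $N$ and the inverse separation polynomial in $n$.

| Result | Attention | Parameters |
|---|---|---|
| Kim et al. (2023) | softmax | $O(n+\sqrt{nN\log n})$ |
| Kajitsuka & Sato (2025) | softmax | $\tilde O(\sqrt{nN})$ |
| Kajitsuka & Sato (2025) | hardmax | $\Omega(\sqrt{nN/\log n})$ |
| **Theorem 3.1** | softmax | $O(\sqrt{nN}\,\log\log n/\log n)$ |

Constructions with few parameters store many labels in one weight, so their size depends on how quickly that weight can be read. A feedforward layer of constant width reads $O(1)$ bits. An attention layer reads about $\log n$ bits by choosing among $n$ candidates. We make the tokens jointly evaluate a Gaussian sum over $n^{\Omega(\log n/\log\log n)}$ candidates, without listing them.

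Our contributions are the following.

- We reduce the number of parameters sufficient for sequence-to-sequence memorization, with and without permutation equivariance, to less than any hardmax Transformer requires.
- We confine the dependence on token separation to an additive term of order at most $N$.
- We show that the VC dimension of softmax Transformers can exceed the order known to be tight for hard attention.

### 1.1 Related works

**Memorization capacity.** Without separation, $N$ points require $\Omega(N)$ parameters (Sontag, 1997). For separated points, Park et al. (2021) and Vardi et al. (2022) obtained sublinear ReLU networks using bit extraction (Bartlett et al., 1998). Yang & Yang (2026) refined the tradeoff between width and depth. For Transformers, Kajitsuka & Sato (2024) and Alcalde et al. (2025) give constructions linear in the number of output tokens. The closest results to ours are those in the table. We keep the four-stage plan of Kim et al. (2023) and, like Kajitsuka & Sato (2025), identify sequences by pooling.

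**Transformer expressivity.** Yang et al. (2026) bound the VC dimension of causal hard-attention Transformers with $W$ parameters and depth $L$ by $O(WL\log(nW))$. Their lower bound reads $\log n$ bits per layer by repeatedly identifying and subtracting a leading digit. We use the same loop with a faster decoder. Dooley et al. (2026) prove an $O(n^4)$ bound for a fixed softmax architecture. Their $\Omega(n)$ lower bound stores labels in the positional encoding, whereas our encoding is independent of the labels. The view of tokens as parallel processors follows Sanford et al. (2024).

**Shallow circuits.** The recent disproof of the $\tau$-conjecture for Newton polygons (arXiv:2612.49731) shows that shallow expressions in sparse polynomials can have superpolynomially many real zeros. That result suggested that a fast decoder should exist. We prove the circuit bound we need directly (Lemma B.1). The mechanisms may overlap, and we claim no priority for that lemma as a statement about arithmetic circuits. It rests on Riemann's classical relation (Mumford, 1983), in the three-way addition form used by Lubicz & Robert (2015).

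## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\sigma_R$ for ReLU, $\sigma_S$ for columnwise softmax, and $\mathbb 1[\cdot]$ for an indicator. The vectors $\boldsymbol e_j$ form the standard basis. Norms are Euclidean and logarithms have base 2.

### 2.2 Transformer architecture

We use the model of Kim et al. (2023). A Transformer $\mathcal N:\mathbb R^{d\times n}\to\mathbb R^{1\times n}$ of depth $L$ consists of $L$ blocks between tokenwise linear input and output maps. A block acts on $\mathbb R^{m\times n}$ by
$$\boldsymbol H=\boldsymbol Z+\boldsymbol W^{(O)}\boldsymbol W^{(V)}\boldsymbol Z\,\sigma_S\big[(\boldsymbol W^{(K)}\boldsymbol Z)^T\boldsymbol W^{(Q)}\boldsymbol Z\big],$$
$$\mathcal F(\boldsymbol Z)=\boldsymbol H+\boldsymbol W^{(2)}\sigma_R\big(\boldsymbol W^{(1)}\boldsymbol H+\boldsymbol b^{(1)}\mathbf 1_n^T\big)+\boldsymbol b^{(2)}\mathbf 1_n^T .$$
Our blocks have one head of size 2 and feedforward dimension 3, and $m$ is an absolute constant. The network therefore has $O(d+L)$ parameters, even if zero entries are counted.

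### 2.3 Programs

A *state* is a matrix in $\mathbb R^{m\times n}$, and its rows are *registers*. A map on states has *cost* at most $L$ if compositions of $L$ blocks approximate it arbitrarily well on every finite subset of its domain. Appendix C shows that costs add and supplies an instruction set. We describe our networks as programs in these instructions. A final rounding step makes the output exact.

## 3 Memorization capacity of softmax Transformers

### 3.1 Problem setting

The data are pairs $(\boldsymbol X^{(i)},\boldsymbol Y^{(i)})\in\mathbb R^{d\times n}\times[C]^{1\times n}$ for $i\in[N]$. The *vocabulary* $\mathcal V$ is the set of all input columns.

**Definition 3.1.** The inputs are *tokenwise $(r,\delta)$-separated* if every element of $\mathcal V$ has norm at most $r$ and distinct elements are at distance at least $\delta$.

**Definition 3.2.** The data are *consistently labeled* if equal tokens within one sequence have equal labels.

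### 3.2 Main results

**Theorem 3.1.** *Let $n\ge4$, $C\ge2$, $r\ge1$ and $0<\delta\le1$, and put $R=dnNr/\delta$. Suppose the inputs are distinct and tokenwise $(r,\delta)$-separated.*

1. *(With permutation equivariance) If no input is a column permutation of another and the data are consistently labeled, some Transformer satisfies $\mathcal N(\boldsymbol X^{(i)}\boldsymbol P)=\boldsymbol Y^{(i)}\boldsymbol P$ for all $i$ and all permutation matrices $\boldsymbol P$.*
2. *(Without permutation equivariance) For the positional encoding $\boldsymbol E[:,k]=3rk\,\boldsymbol e_1$, some Transformer satisfies $\mathcal N(\boldsymbol X^{(i)}+\boldsymbol E)=\boldsymbol Y^{(i)}$ for all $i$.*

*In both cases $\mathcal N$ has width $O(1)$ and depth*
$$O\left(\frac{\log\log n}{\log n}\sqrt{nN\log C}+n^{3/8}\sqrt N\log(nNC)+\min\{N,\sqrt N\log R\}\right).\tag{1}$$

If $\log(CR)=O(n^{1/9})$, the last two terms are $O(n^{35/72}\sqrt N)$, so the first term dominates. This gives the bound in the abstract. The hypothesis of part 1 is implied by the distinct-context assumption of Kim et al. (2023).

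**Remark 3.2. Comparison against hardmax.** Kajitsuka & Sato (2025, Theorem 4.3) show that a hardmax architecture realizing every binary labeling of $N$ sequences with pairwise distinct tokens has $\Omega(\sqrt{nN/\log(nN)})$ parameters. Their bound allows arbitrary real weights. Our architecture is also fixed independently of the labels. In the regime of the table, it is smaller by a factor $\Omega(\sqrt{\log n}/\log\log n)$.

**Remark 3.3. Poorly separated tokens.** In Kim et al. (2023), the quantity $\log(r/\delta)$ is multiplied by $\sqrt{nN/\log(nN)}$. In (1), separation contributes at most $O(N)$. If $N\le n/\log^2n$ and $\log C\le n^{1/9}$, the bound in the abstract holds however close the tokens are.

**Remark 3.4. Limitations.** The improvement concerns depth and parameter count. Unlike the earlier theorems, ours gives no bound on bit complexity, because the weights are chosen by successive limits. We also prove no matching lower bound.

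### 3.3 Proof sketch

- **Stage 1. Tokenwise projection.** Each token receives a scalar id.
- **Stage 2. Contextual mapping.** Each token learns the index of its sequence and its rank within it. The ranks divide the tokens into groups of about $n^{1/4}$.
- **Stage 3. String lookup.** Each group retrieves one real number whose digits contain all its labels.
- **Stage 4. Digit extraction.** The group simulates a shallow network, with one token per edge. Each run removes $\Theta(\log^2n/\log\log n)$ leading bits and takes $O(\log\log n)$ blocks.

With $O(L)$ blocks we can thus store $L$ numbers and read $L\log^2n/(\log\log n)^2$ bits of the selected one. Equating the product with $nN\log C$ gives the first term of (1).

To identify $\kappa$ digits at once, the decoder sums a sharply peaked Gaussian over all candidate digit vectors. This sum is a truncated theta series in $\kappa$ variables. Riemann's relation expresses a theta series through others that each involve at most $4/5$ of its variables. After $O(\log\kappa)$ steps only bivariate series remain, and their truncations are short.

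## 4 Capacity in sequence classification

We can classify a sequence by thresholding the output at its last position.

**Corollary 4.1.** *Fix $c>0$ and let $N\le n^c$. There is a softmax architecture, with depth $L$ and parameter count $W$ both $\Theta(\sqrt{nN}\log\log n/\log n)$, whose VC dimension on length-$n$ inputs is*
$$\Omega\big(WL\log^2n/(\log\log n)^2\big).$$

*Proof.* Take $d=1$ and divide the tokens $1,\dots,nN$ into $N$ sequences. Form $nN$ inputs by moving each token in turn to the end of its sequence. Theorem 3.1(1) with $C=2$ shows that these inputs are shattered. ∎

Hence the hard-attention bound $O(WL\log(nW))$ does not extend to the model of Section 2.2.

## 5 Conclusions

Softmax Transformers can memorize sequence-to-sequence data with asymptotically fewer parameters than hardmax Transformers. Whether the saving can be polynomial in $n$, or $\tilde\Omega(\sqrt{nN})$ parameters remain necessary, is open.

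## A Proof of Theorem 3.1

Sections A.1–A.4 work under the hypotheses of part 1. They use Appendices B and C, which do not depend on them.

### A.1 Stage 1: Tokenwise projection

**Lemma A.1.** *Some affine map sends $\mathcal V$ into $[1,3R^2)$ with distinct tokens at least 1 apart.*

*Proof.* By Park et al. (2021, Lemma 13), there is a unit vector $\boldsymbol u$ with
$$|\boldsymbol u^T(\boldsymbol v-\boldsymbol v')|\ge|\mathcal V|^{-2}\sqrt{8/(\pi d)}\,\|\boldsymbol v-\boldsymbol v'\|\qquad(\boldsymbol v,\boldsymbol v'\in\mathcal V).$$
Since $|\mathcal V|\le nN$, the map $\boldsymbol v\mapsto1+n^2N^2\sqrt d\,\delta^{-1}(\boldsymbol u^T\boldsymbol v+r)$ works. ∎

The input embedding and one block write this id in a register $x$, which is never changed.

### A.2 Stage 2: Contextual mapping

Equal tokens cannot play different roles, and attention weights them by their multiplicity. We therefore form groups of distinct tokens with a common multiplicity.

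Let $g=\lceil n^{1/4}\rceil\ge2$. Order the distinct tokens of a sequence first by their multiplicity $\mu$ and then by $x$. Let $\rho$ be the number of columns whose token strictly precedes the given one. Cut each multiplicity class into consecutive *groups* of $g$ distinct tokens, allowing the last to be shorter. A group with $g$ members is *full*. Let $t\in\{0,\dots,g-1\}$ be a token's index in its group, and let $s$ be the value of $\rho$ at the group's first member.

We will use three facts about each sequence.

- Different groups have different integers $s$.
- Full groups occupy at least $g$ columns each. Their values $\lfloor s/g\rfloor$ are therefore distinct and less than $n':=\lfloor n/g\rfloor$.
- At most $\sqrt{2n}$ different multiplicities occur. Hence at most $g\sqrt{2n}$ distinct tokens lie outside full groups.

**Lemma A.2.** *At cost $O(\log n+\min\{N,\sqrt N\log R\})$, every token of $\boldsymbol X^{(i)}$ obtains $i,\rho,s,t$.*

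*Proof.* Lemma C.3 provides division and the rank $\operatorname{rk}(y)_k=|\{l:y_l\le y_k\}|$. At cost $O(\log n)$, compute
$$\mu=\operatorname{rk}(x)+\operatorname{rk}(-x)-n,\qquad \rho=\operatorname{rk}(3R^2\mu+x)-\mu,$$
$$t=\frac{\rho-(n-\operatorname{rk}(-\mu))}{\mu}\bmod g,\qquad s=\rho-t\mu .$$
Here $n-\operatorname{rk}(-\mu)$ counts the columns of smaller multiplicity. If all tokens are equal, the product instruction returns 0, which is correct because $t=0$. It remains to find $i$.

*Case $\log R>\sqrt N$.* Compute the mean of $x+\operatorname{Exp}(\omega x)$, with $\operatorname{Exp}$ as in Lemma C.2(d). The result is $\bar x+\frac1n\sum_ke^{\omega x_k}$, or just $\bar x$ if all tokens are equal. The ids are positive, and exponentials with distinct exponents are linearly independent. So the $N$ inputs give distinct analytic functions of $\omega$. Choose $\omega$ at which all their values differ. A table then returns $i$ at cost $O(N)$.

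*Case $\log R\le\sqrt N$.* We use standard polynomial fingerprints. Compute $\xi=\lfloor x\rfloor$, which is injective on $\mathcal V$. Choose a prime $p>3N^2R^2$ with $p=O(N^2R^2)$. Since $p>n$, the $N$ polynomials $\sum_k\omega^{\xi_k}$ are distinct in $\mathbb F_p[\omega]$. Their pairwise differences have fewer than $p$ roots in total, so some $\omega\in\mathbb F_p$ separates them.

Each token computes $\omega^\xi\bmod p$ by reading the bits of $\xi$, conditionally multiplying by the constants $\omega^{2^j}\bmod p$, and reducing after each step. This costs $O(\log^2R)\le O(\sqrt N\log R)$. Multiplying the mean by $n$ gives an integer below $np$ that determines $i$. Lemma C.3(c) returns $i$ at cost $O(\sqrt N\log R)$. ∎

### A.3 Stage 3: String lookup

Let $c_0$ be the constant of Lemma B.2, and set
$$b=\Big\lfloor\frac{\log n}{8c_0}\Big\rfloor,\qquad B=2^b,\qquad\kappa=\Big\lfloor\frac b{\log b}\Big\rfloor,\qquad\gamma=\lceil\log C\rceil .$$
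In Stages 3 and 4 we assume $n\ge n_0$, where the absolute constant $n_0$ ensures $\kappa\ge2$ and $B>2\sqrt\kappa$. Since $\kappa^\kappa\le B$, we have $(\kappa^\kappa B)^{c_0}\le g$.

A full group has a *record* of $g\gamma$ bits, listing its labels minus one in order of $t$. Give this record the index
$$\iota=(i-1)n'+\lfloor s/g\rfloor\in\{0,\dots,Nn'-1\}.$$
Fill unused records with zeros. For an integer $A\ge1$ chosen later, concatenate the records into strings of $A$ records each. Pad each string with zeros to $T\kappa b$ bits, where $T=\lceil Ag\gamma/(\kappa b)\rceil$. Cut it into $b$-bit digits $a_1,\dots,a_{T\kappa}$, set all later digits to zero, and define
$$w_j=\sum_{u\ge1}a_{j\kappa+u}B^{-2u}\qquad(0\le j\le T).$$
Then $0\le w_j\le1/(B+1)<1/2$, and
$$B^{2\kappa}w_j=\sum_{u=1}^{\kappa}a_{j\kappa+u}B^{2(\kappa-u)}+w_{j+1}.\tag{2}$$
A token's label is preceded in its string by $((\iota\bmod A)g+t)\gamma$ bits. Write this number as $j^*\kappa b+o$, with $0\le j^*<T$ and $0\le o<\kappa b$.

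**Lemma A.3.** *At cost $O(Nn'/A+\log(nNA\gamma))$, every token of a full group obtains $j^*$, $o$, and the number $w_0$ of its string. The last value is common to the group.*

*Proof.* Affine maps and divisions give $\iota$, $\lfloor\iota/A\rfloor$, $j^*$ and $o$. A table with $\lceil Nn'/A\rceil$ entries sends $\lfloor\iota/A\rfloor$ to $w_0$. ∎

### A.4 Stage 4: Digit extraction

**Lemma A.4.** *At a further cost $O(g+T\log\kappa+\kappa b+\gamma)$, every token of a full group obtains its label.*

*Proof.* Apply Lemma B.2 to the finite set of numbers (2), over all strings and all $j<T$. It gives an exponential network of depth $D=O(\log\kappa)$ and size at most $g$, with output coefficients $\alpha_v$. Number its nodes with integers in $[g-1]$.

**Loading the network.** Assign a different index $t$ to each edge and each output node. Define five functions of $t$ as follows, where $\deg v$ is the in-degree of $v$.

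| Role of $t$ | in | out | $c$ | $\omega$ | $\alpha$ |
|---|---|---|---|---|---|
| edge $e:u\to v$ | $u$ | $v$ | $c_e\deg v$ | $\omega_e$ | 0 |
| output node $v$ | $v$ | 0 | 0 | 0 | $g\alpha_v$ |
| unused | 0 | 0 | 0 | 0 | 0 |

Load them into five registers at cost $O(g)$. This is done only once.

**Running the network.** Suppose all members of a full group hold $\lambda$ in a register $y$. Their sequence has at least two distinct tokens, so every instruction of Lemma C.2 has its intended effect. Repeat the following steps $D$ times.

1. Replace $y$ by $c\,e^{\omega y}$.
2. Fetch the average of $y$, using request $gs+\mathrm{in}$ and address $gs+\mathrm{out}$.

We claim that after $h$ repetitions, each member whose node "in" lies on level $h$ holds the value of that node. This is clear for $h=0$. Let $v$ lie on level $h+1$. Different groups use disjoint address ranges, so the columns with address $gs+v$ are exactly the copies of this group's tokens for edges entering $v$. They have equal multiplicities. Their average after step 1 is therefore
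$$\sum_{e:u\to v}c_e\exp(\omega_e\operatorname{val}_u)=\operatorname{val}_v,$$
which proves the claim. Values held by other tokens do not affect this average.

Now average $\alpha\,\mathbb 1[y>0]$ over the group, using $s$ as both request and address. By Lemma B.2, every member obtains $\lfloor\lambda\rfloor$ whenever $\lambda$ is one of the numbers (2). The run costs $O(\log\kappa)$.

**Reading the label.** By (2), $w_{j+1}=B^{2\kappa}w_j-\lfloor B^{2\kappa}w_j\rfloor$. So the group computes $w_0,\dots,w_{T-1}$ in turn at cost $O(T\log\kappa)$. Each token saves $w_j$ in a separate register when $j=j^*$.

The binary expansion of $w_{j^*}$ is the remaining string with $b$ zeros inserted before each digit. The token reads it by repeatedly doubling, comparing with 1 and subtracting the resulting bit. It skips the inserted positions and stops after $\kappa b+\gamma$ data bits. Starting from $y=0$, it performs $y\leftarrow2y+\mathrm{bit}$ at the $u$-th data bit exactly when $o<u\le o+\gamma$. Its label is then $y+1$. This costs $O(\kappa b+\gamma)$. ∎

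### A.5 Positional encoding

After adding $\boldsymbol E$, tokens from different positions are at least $3r-2r\ge\delta$ apart. Distances between tokens from the same position are unchanged. The new inputs are thus tokenwise $(4rn,\delta)$-separated, and each token determines its position. No sequence repeats a token, and no sequence is a permutation of another. Since $\log R$ changes by only a constant factor, part 2 follows from part 1.

### A.6 Proof of Theorem 3.1

Suppose first that $n\ge n_0$. Choose
$$A=\left\lceil\sqrt{\frac{Nn'\kappa b}{g\gamma\log\kappa}}\right\rceil,\qquad L_0=\sqrt{\frac{nN\gamma\log\kappa}{\kappa b}}=O\Big(\frac{\log\log n}{\log n}\sqrt{nN\log C}\Big).$$
Since $n'g\le n$, we have $Nn'/A\le L_0$ and $T\log\kappa\le L_0+g\gamma+\log\kappa$. Stages 3 and 4 therefore cost
$$O\big(L_0+g\gamma+\log^2n+\log(nN)\big).$$

The integer $(i-1)n+\rho<nN$ identifies a token together with its sequence. By consistency it determines the label. Only $O(n^{3/4}N)$ of these integers belong to tokens outside full groups. Store their labels using Lemma C.3(c), at cost $O(n^{3/8}\sqrt N\log(nNC))$. Output the stored label if the lookup is nonzero, and the result of Stage 4 otherwise.

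If $n<n_0$, omit Stages 3 and 4 and store all labels in this lookup. Its cost satisfies the same bound.

Together with Stages 1 and 2, the program has cost (1). Loops reuse their registers and subroutines are nested to bounded depth, so $m$ is an absolute constant. By the definition of cost, that many blocks compute every label with error less than $1/4$. Lemma C.3(e) makes the labels exact with $O(\log C)$ more blocks, and the output map selects their register. The architecture is permutation equivariant, so the conclusion holds for every $\boldsymbol P$. ∎

## B A shallow decoder

In this appendix a *circuit* has real constants and four kinds of gates: affine combinations of any fan-in, products of two values, the exponential, and univariate polynomials. Its size is its number of wires.

### B.1 Truncated theta series

**Lemma B.1.** *Let $\kappa,K\ge2$ be integers, and let $Q$ be a positive semidefinite quadratic form on $\mathbb R^\kappa$. The function*
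$$F(\boldsymbol z)=\sum_{\boldsymbol a\in\mathbb Z^\kappa,\ \|\boldsymbol a\|^2\le K}e^{\langle\boldsymbol a,\boldsymbol z\rangle-Q(\boldsymbol a)}$$
*is a pointwise limit of circuits of depth $O(\log\kappa)$ and size $\kappa^{O(\kappa)}K^2$, whose polynomial gates have degree at most $K$. The implied constants are absolute.*

*Proof.* For $0<\zeta<1$, an integer $M\ge1$ and $\boldsymbol c\in\mathbb R^\kappa$, define the convergent positive series
$$\theta_{M,\boldsymbol c}(\boldsymbol z)=\sum_{\boldsymbol a\in\boldsymbol c+M\mathbb Z^\kappa}\zeta^{\|\boldsymbol a\|^2}e^{\langle\boldsymbol a,\boldsymbol z\rangle-Q(\boldsymbol a)}.$$

**Riemann's relation.** Let $H$ act on quadruples of vectors by
$$\boldsymbol a_j\mapsto\tfrac12(\boldsymbol a_0+\boldsymbol a_1+\boldsymbol a_2+\boldsymbol a_3)-\boldsymbol a_j\qquad(j=0,1,2,3).$$
Its $4\times4$ matrix is an orthogonal involution. Hence it preserves $\sum_j\|\boldsymbol a_j\|^2$ and $\sum_jQ(\boldsymbol a_j)$. Applied to both arguments, it also preserves $\sum_j\langle\boldsymbol a_j,\boldsymbol z_j\rangle$. Moreover,
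$$H(\boldsymbol u+\boldsymbol v+\boldsymbol w,\boldsymbol u,\boldsymbol v,\boldsymbol w)=(\boldsymbol 0,\boldsymbol v+\boldsymbol w,\boldsymbol u+\boldsymbol w,\boldsymbol u+\boldsymbol v).$$

Since $2H$ is integral and $H^2=I$, the image of $(M\mathbb Z^\kappa)^4$ contains $(2M\mathbb Z^\kappa)^4$. The index is $16^\kappa$, because $H$ preserves volume. Thus $H$ maps $(\boldsymbol c+M\mathbb Z^\kappa)\times(M\mathbb Z^\kappa)^3$ onto a disjoint union of $16^\kappa$ sets $\prod_{j=0}^3(\boldsymbol c_j+2M\mathbb Z^\kappa)$. Changing the summation variables gives
$$\begin{aligned}&\theta_{M,\boldsymbol c}(\boldsymbol u+\boldsymbol v+\boldsymbol w)\,\theta_{M,\boldsymbol 0}(\boldsymbol u)\,\theta_{M,\boldsymbol 0}(\boldsymbol v)\,\theta_{M,\boldsymbol 0}(\boldsymbol w)\\&\quad=\sum_{(\boldsymbol c_0,\dots,\boldsymbol c_3)}\theta_{2M,\boldsymbol c_0}(\boldsymbol 0)\,\theta_{2M,\boldsymbol c_1}(\boldsymbol v+\boldsymbol w)\,\theta_{2M,\boldsymbol c_2}(\boldsymbol u+\boldsymbol w)\,\theta_{2M,\boldsymbol c_3}(\boldsymbol u+\boldsymbol v).\end{aligned}\tag{3}$$

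For $S\subseteq[\kappa]$, let $\boldsymbol z_S$ agree with $\boldsymbol z$ on $S$ and vanish elsewhere. For all $M,\boldsymbol c,S$ we construct a circuit, with constants depending on $\zeta$, whose output is
$$\theta_{M,\boldsymbol c}(\boldsymbol z_S)\big(1+O(\zeta^{K+1})\big)\qquad(\zeta\to0).\tag{4}$$
Constants in the error terms may depend on everything except $\zeta$. They do not affect size or depth.

**The case $|S|\le2$.** Let $\nu_j\le M^2/4$ be the least value of $a_j^2$ on the coset. The least squared norm on the coset is $\nu=\sum_j\nu_j$. Keep the terms with $\|\boldsymbol a\|^2\le\nu+K+1$. By comparison with the series at $\zeta=1/2$, the discarded terms total $O(\zeta^{\nu+K+1})$. The full sum is at least a positive constant times $\zeta^\nu$, so (4) holds.

Every retained vector has $a_j^2\le\nu_j+K+1$, and hence $|a_j|\le M/2+\sqrt{K+1}$. Each coordinate therefore takes at most $2+2\sqrt{K+1}$ values. Collect the terms with the same $(a_j)_{j\in S}$. The result is a linear combination of $O(K)$ exponentials of linear forms in at most two variables. It has size $O(K)$ and depth 3.

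**The case $|S|\ge3$.** Split $S$ into three parts, each of size at least $\lfloor|S|/3\rfloor\ge|S|/5$. Apply (3), with $\boldsymbol u,\boldsymbol v,\boldsymbol w$ the restrictions of $\boldsymbol z$ to these parts. Every series other than the desired one involves at most $4|S|/5$ variables. Construct their circuits recursively.

We must divide by the three remaining factors on the left. Each is $1+O(\zeta)$, and so is its computed value $y$. We multiply instead by
$$\sum_{j=0}^K(1-y)^j=y^{-1}\big(1-(1-y)^{K+1}\big)=y^{-1}\big(1+O(\zeta^{K+1})\big).$$
Finite products, and finite sums of positive terms, preserve relative error $O(\zeta^{K+1})$. This proves (4).

Each step uses $4\cdot16^\kappa+3$ subcircuits, $O(16^\kappa)$ further wires and $O(1)$ further depth. The recursion has $O(\log\kappa)$ levels. The total size is therefore $\kappa^{O(\kappa)}K$.

**Extrapolation.** Let $\Phi_\zeta$ be the circuit for $M=1$, $\boldsymbol c=\boldsymbol 0$ and $S=[\kappa]$. Then $\Phi_\zeta(\boldsymbol z)=P_{\boldsymbol z}(\zeta)+O(\zeta^{K+1})$, where
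$$P_{\boldsymbol z}(\zeta)=\sum_{\boldsymbol a\in\mathbb Z^\kappa,\ \|\boldsymbol a\|^2\le K}\zeta^{\|\boldsymbol a\|^2}e^{\langle\boldsymbol a,\boldsymbol z\rangle-Q(\boldsymbol a)} .$$
This is a polynomial in $\zeta$ of degree at most $K$, and $P_{\boldsymbol z}(1)=F(\boldsymbol z)$. Lagrange interpolation at $\eta,2\eta,\dots,(K+1)\eta$ gives
$$F(\boldsymbol z)=\sum_{j=1}^{K+1}L_jP_{\boldsymbol z}(j\eta),\qquad L_j=\prod_{j'\ne j}\frac{1-j'\eta}{(j-j')\eta}=O(\eta^{-K}).$$
Hence $\sum_jL_j\Phi_{j\eta}(\boldsymbol z)=F(\boldsymbol z)+O(\eta)$ as $\eta\to0$. These circuits have the stated size and depth. ∎

### B.2 Reading many digits

An *exponential network* of depth $D$ is a directed multigraph with levels $0,\dots,D$ and edges from each level to the next. Level 0 is a single input node. Every other node $v$ has at least one incoming edge and takes the value
$$\operatorname{val}_v=\sum_{e:u\to v}c_e\exp(\omega_e\operatorname{val}_u),$$
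for real constants $c_e,\omega_e$. The outputs are the nodes on level $D$. The size is the number of nodes plus the number of edges.

**Lemma B.2.** *There is an absolute constant $c_0$ with the following property. Let $\kappa\ge2$ and $B>2\sqrt\kappa$ be integers, and put $\ell(\boldsymbol a)=\sum_{j=1}^\kappa a_jB^{2(\kappa-j)}$. Let $\Lambda$ be a finite set of numbers $\ell(\boldsymbol a)+w$, with $\boldsymbol a\in\{0,\dots,B-1\}^\kappa$ and $0\le w<1/2$. There are an exponential network of depth $O(\log\kappa)$ and size at most $(\kappa^\kappa B)^{c_0}$, and real numbers $\alpha_v$, such that*
$$\lfloor\lambda\rfloor=\sum_{v\text{ output}}\alpha_v\,\mathbb 1[\operatorname{val}_v(\lambda)>0]\qquad(\lambda\in\Lambda).$$

*Proof.* Take $K=\kappa B^2$. The integer ball $\|\boldsymbol a\|^2\le K$ contains all digit vectors. Two of its points differ by less than $B^2$ in each coordinate. Reducing their last differing coordinate modulo $B^2$ shows that $\ell$ is injective on the ball.

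Let $Q=\beta\ell^2$ with $\beta>0$, and define $\boldsymbol z$, linear in $\lambda$, by $\langle\boldsymbol a,\boldsymbol z\rangle=2\beta\lambda\ell(\boldsymbol a)$. For $j\in[\kappa]$ and $h\in[B-1]$, put
$$G_{j,h}(\lambda)=F(\boldsymbol z+\boldsymbol e_j)-e^{h-1/2}F(\boldsymbol z)=e^{\beta\lambda^2}\sum_{\|\boldsymbol a\|^2\le K}\big(e^{a_j}-e^{h-1/2}\big)e^{-\beta(\lambda-\ell(\boldsymbol a))^2}.$$
If $\lambda=\ell(\boldsymbol a^*)+w\in\Lambda$, then $\boldsymbol a^*$ uniquely minimizes $|\lambda-\ell(\boldsymbol a)|$. Since $\Lambda$ is finite, for large $\beta$ every $G_{j,h}(\lambda)$ is nonzero and has the sign of $a_j^*-h+1/2$. Thus
$$\lfloor\lambda\rfloor=\sum_{j,h}B^{2(\kappa-j)}\,\mathbb 1[G_{j,h}(\lambda)>0].$$
By Lemma B.1, a circuit of depth $O(\log\kappa)$ and size $\kappa^{O(\kappa)}B^{O(1)}$ reproduces these finitely many strict signs.

It remains to convert the circuit. Rewrite each product as $((y+y')^2-(y-y')^2)/4$. Give each constant gate a zero-weight wire from the input. Insert identity gates so that wires join consecutive levels and the outputs lie on the last level. This multiplies size by $O(\log\kappa)$ and depth by $O(1)$.

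Each gate is now a sum of terms $\phi(y)$, one per incoming wire, where $\phi$ is the exponential or a polynomial of degree at most $K$. Replace each polynomial by $\phi((e^{\varepsilon y}-1)/\varepsilon)$, a familiar finite-difference device (compare Leshno et al., 1993). This expands into at most $K+1$ exponential edges. The convergence as $\varepsilon\to0$ is locally uniform, so a sufficiently small $\varepsilon$ preserves all output signs on $\Lambda$. ∎

## C Technical lemmas

**Lemma C.1.** *If $f$ and $f'$ have costs at most $L$ and $L'$, then $f'\circ f$ has cost at most $L+L'$. A pointwise limit of maps of cost at most $L$ has cost at most $L$.*

*Proof.* Fix a finite set $\mathcal S$ and $\varepsilon>0$. First choose $L'$ blocks approximating $f'$ within $\varepsilon/2$ on $f(\mathcal S)$. Their composition is continuous, so small enough perturbations of those states change its output by less than $\varepsilon/2$. Then choose $L$ blocks approximating $f$ that closely on $\mathcal S$. Neither $f$ nor $f'$ needs to be continuous. The second claim holds because pointwise convergence is uniform on finite sets. ∎

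Instructions below may use a constant number of scratch registers, which they clear before any limit is taken. Limits are as $\Gamma\to\infty$ or $\varepsilon\to0$. Call a state *flat* if its id register $x$ is the same in all columns.

**Lemma C.2.** *Each of the following can be written into a register at cost $O(1)$.*

- *(a) An affine function of the registers, or its ReLU. These are implemented exactly.*
- *(b) The indicator of a comparison, or the product of a register with such an indicator.*
- *(c) The softmax average of a register, for queries and keys of dimension at most 2, or its average over the columns of maximal score. This includes means, minima and maxima.*
- *(d) $\operatorname{Exp}(y)=e^y$, or the product of two registers. On flat states these instructions return 0 instead.*
- *(e) (Fetch.) On states that are not flat, the average of $y_l$ over the columns $l$ whose address $p_l$ is nearest to the request $q_k$ of the receiving column $k$.*

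*Proof.* (a) Use $y=\sigma_R(y)-\sigma_R(-y)$, both to pass affine functions through the hidden layer and to cancel the old contents of the target register. Three hidden units suffice.

(b) We have $\mathbb 1[y>0]=\lim(\sigma_R(\Gamma y)-\sigma_R(\Gamma y-1))$, and the other comparisons are affine combinations of such indicators. For $f\in\{0,1\}$,
$$fy=\lim\big(\sigma_R(y-\Gamma(1-f))-\sigma_R(-y-\Gamma(1-f))\big).$$

(c) Let an attention subblock write into a cleared register. Scaling its queries by $\Gamma$ gives the average over maximizers.

(d) Form the flags $f_+=\mathbb 1[x>\min x]$ and $f_-=\mathbb 1[x=\min x<\max x]$. Unless the state is flat, they partition the columns into nonempty sets of sizes $n_+$ and $n_-$. Attention with query $y-\Gamma$, and with key and value $f_\pm$, returns
$$\frac{n_\pm e^{y-\Gamma}}{n_\pm e^{y-\Gamma}+n_\mp}.$$
Multiplying by $e^\Gamma$ and taking the limit gives $E_\pm(y)=(n_\pm/n_\mp)e^y$. Now set
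$$\operatorname{Exp}(y)=\lim\frac{E_-(\varepsilon E_+(y))-E_-(0)}{\varepsilon}=e^y,$$
$$yy'=\lim\frac{\operatorname{Exp}(\varepsilon y+\varepsilon y')-\operatorname{Exp}(\varepsilon y)-\operatorname{Exp}(\varepsilon y')+\operatorname{Exp}(0)}{\varepsilon^2}.$$
On flat states both flags vanish, so all these computations return 0.

(e) Compute $p^2$ by (d), and apply (c) with score $2q_kp_l-p_l^2$. ∎

These instructions are defined on all states. Programs built from them therefore remain defined at tokens whose results are later discarded.

**Lemma C.3.**

- *(a) (Table.) Any real function on $M$ given real arguments has cost $O(M)$.*
- *(b) (Division.) If $0\le y<2^jy'$, then $\lfloor y/y'\rfloor$ and the remainder have cost $O(j)$.*
- *(c) (Sparse lookup.) Let at most $M$ distinct keys, and their values, lie in $\{0,\dots,U-1\}$, with $U\ge2$. Returning the value of each key, and 0 at all other integers in that range, has cost $O(\sqrt M\log U)$.*
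- *(d) (Rank.) The map $\operatorname{rk}(y)_k=|\{l:y_l\le y_k\}|$ has cost $O(\log n)$ on states that are not flat or have identical columns.*
- *(e) (Rounding.) Some $O(\log C)$ blocks send every number within $1/4$ of an element of $[C]$ exactly to that element.*

*Proof.* (a) Test equality with each argument in turn, and accumulate the corresponding value.

(b) For $h=j-1,\dots,0$, test whether $y\ge2^hy'$. If so, subtract $2^hy'$ from $y$ and add $2^h$ to the quotient.

(c) This is the method of Vardi et al. (2022). Sort the pairs by key and cut them into runs of $\lceil\sqrt M\rceil$, padding the last with pairs of value 0. Encode each run as one integer, using $\lceil\log U\rceil$ bits per entry. Select the run whose key interval contains the input by $O(\sqrt M)$ comparisons, selecting 0 if there is none. Read its entries from the most significant end using (b), at cost $O(\log U)$ each. Accumulate the values whose keys equal the input.

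(d) Use query $-\Gamma^{-1}\operatorname{Exp}(-\Gamma y_k)$ and key $\operatorname{Exp}(\Gamma y_l)$. On a state that is not flat, the score $-\Gamma^{-1}e^{\Gamma(y_l-y_k)}$ tends to 0 if $y_l\le y_k$ and to $-\infty$ otherwise. The limiting attention is uniform on $\{l:y_l\le y_k\}$. This conclusion also holds when all columns are identical.

Attend to $f=\mathbb 1[y=\min y]$. The result is $n_1/\operatorname{rk}(y)_k$, where $n_1=n\cdot\operatorname{mean}(f)\ge1$ is also available. Dividing $n_1$ by this result, using (b), gives the rank.

(e) Clear an output register. For $h=\lfloor\log C\rfloor,\dots,0$, compute
$$f=\sigma_R\big(2(y-2^h)+\tfrac32\big)-\sigma_R\big(2(y-2^h)+\tfrac12\big).$$
Subtract $2^hf$ from $y$ and add it to the output. Throughout, $y$ stays within $1/4$ of an integer in $[0,2^{h+1})$, and $f$ is exactly that integer's bit of weight $2^h$. Only the exact instructions of Lemma C.2(a) are used. ∎
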